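# Learning a Markov Chain Observed at Unknown Random Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on $N$ states is observed after independent random lags. Neither the lags nor their distribution are known, but some transitions are known to be impossible. Barsotti, De Castro, Espinasse and Rochet conjectured in 2014 that, for an irreducible aperiodic pattern, any $N$ forbidden transitions that include a self-loop identify almost every transition matrix.

We settle this conjecture. When disjoint cycles of allowed transitions cover the states, we compute the exact dimension of the set of solutions. Identifiability then holds if and only if at least $N-1$ transitions, including a self-loop, are forbidden. The same criterion holds for symmetric patterns. It is valid for every lag distribution, except on an explicit family of patterns where a resonance must be excluded. In full generality the conjecture is false. For the remaining patterns we show that the $N$-th power of the transition matrix is still identified, and that deciding identifiability contains the independence problem of low-rank matrix completion.

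## I. Introduction

Many processes are recorded less often than they change, and the number of changes between two records is unknown. A Markov model fitted to such data describes a mixture of powers of the transition matrix, so it confuses direct transitions with indirect ones. Recovering the one-step dynamics requires side information. The most common kind is a list of transitions that cannot occur in one step.

Barsotti et al. [1] observed that the fitted matrix commutes with the true one, whatever the lag distribution. They proposed to solve this linear equation subject to the known zeros, and proved asymptotic normality when the solution is unique. They left open which patterns of zeros make it unique. They conjectured that the following three conditions suffice for almost every transition matrix:

- the allowed transitions form an irreducible aperiodic graph;
- some self-loop is forbidden;
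- at least $N$ transitions are forbidden.

This paper makes the following contributions.

1. We prove the conjecture, with the sharp count $N-1$, for patterns that have a cycle cover and for symmetric patterns. The result holds for every lag distribution, apart from resonances that we confine to an explicit family of patterns.
2. For all other irreducible aperiodic patterns, we show that the only possible ambiguity other than resonance is one that vanishes after $N$ steps. It does occur, which disproves the conjecture as stated.
3. For identifiable patterns with a cycle cover, we show that sparsity determines the transition matrix up to a finite list even when the pattern is unknown.

As an illustration, consider a patient whose condition is recorded at irregular visits. A clinician may know that one stage never lasts two consecutive steps, and that certain stages never follow one another directly. The unknown lags introduce $N-1$ degrees of freedom, and each known zero supplies one equation. These equations could be redundant, particularly since the zeros themselves put the matrix in special position. Our first result says that they always remove as many degrees of freedom as counting allows, wherever the zeros lie.

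Section II discusses earlier work and Section III defines the model. Section IV derives the linear equations and an invariance property of their redundancies. Section V states the identifiability results and the estimator. Section VI gives the counterexamples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

The model and the commutation estimator are from [1]. That paper shows that generic identifiability is an all-or-nothing property, and it notes obstructions such as a full diagonal or a complete bipartite pattern. Hypothesis tests for the model are developed in [2]. When the lags are recorded, the individual powers of the transition matrix can be estimated [3], and the present difficulty does not arise.

A parallel line of work recovers a graph from its eigenvectors. De Castro, Espinasse and Rochet [4] study symmetric matrices. When the known zeros are the diagonal, they give a necessary condition, a different sufficient condition, and a threshold for Erdős–Rényi graphs. Segarra et al. [5] search for a sparse matrix with given eigenvectors, with guarantees that assume rank conditions. We treat non-reversible chains with arbitrarily placed zeros, and we derive the rank condition from the pattern.

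Our proofs use some classical ideas. Divided differences describe the derivative of a matrix function [6]. A symmetric monodromy group forces points into uniform position, as in the work of Harris [7]. Irreducibility of the characteristic polynomial of a generic irreducible matrix is also classical [8]. We need the stronger fact that its Galois group is the symmetric group for every aperiodic pattern, and we prove it in the Appendix.

## III. Model and Problem Setup

Let $N\ge2$, and let $S\subseteq[N]^2$ be the known set of allowed transitions. We view $S$ as a directed graph, with loops counted as cycles of length one. Throughout, $S$ is strongly connected and its cycle lengths have greatest common divisor one. The number of forbidden transitions is $z=N^2-|S|$.

Let $L_S$ be the space of matrices that vanish outside $S$. The transition matrix $P\in L_S$ is stochastic and positive on $S$. "Almost every $P$" refers to Lebesgue measure on the affine hull of these matrices.

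A chain $(\xi_s)$ evolves according to $P$, and we observe $y_t=\xi_{\tau_1+\dots+\tau_t}$. The lags $\tau_t$ are i.i.d. and independent of the chain. Their distribution $\mu$ on $\{0,1,2,\dots\}$ is unknown, with $\mu(0)<1$. Then $(y_t)$ is a Markov chain with transition matrix
$$Q=G_\mu(P),\qquad G_\mu(x)=\sum_{l\ge0}\mu(l)x^l .$$

A *packing* is a nonempty collection of vertex-disjoint cycles of $S$. Its *size* is the number of vertices it covers. We use two parameters:

- $m$ is the largest size of a packing;
- $\nu$ is the largest number of edges with distinct tails and distinct heads, which equals the largest rank of a matrix in $L_S$.

Both are computable by bipartite matching. We have $2\le m\le\nu\le N$, and $\nu=N$ if and only if $m=N$. In that case we say that $S$ has a *cycle cover*.

## IV. System Equations

Since $PQ=QP$, the matrix $P$ lies in the real affine space
$$\mathrm{Sol}=\{A\in L_S:\ A\mathbf 1=\mathbf 1,\ AQ=QA\},\tag{1}$$
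which is determined by $S$ and the law of the observations.

To study (1), let $W$ have independent indeterminates $w_e$ in the positions $e\in S$ and zeros elsewhere. Put $\mathbb K=\mathbb C(w_e:e\in S)$, with algebraic closure $\overline{\mathbb K}$. Expanding the determinant gives
$$\det(xI-W)=x^{N-m}\chi(x),\qquad \chi(x)=x^m+\sum_{k=1}^m c_kx^{m-k}.\tag{2}$$
Here $c_k$ has one monomial $\pm\prod_{e\in\Pi}w_e$ for each packing $\Pi$ of size $k$.

**Lemma 1.** *The polynomial $\chi$ has $m$ distinct nonzero roots $\lambda_1,\dots,\lambda_m$ in $\overline{\mathbb K}$.*

*Proof.* It is homogeneous in $(x,w)$ and has degree at most one in each $w_e$. A repeated irreducible factor therefore contains no $w_e$, so it is a multiple of $x$. Since $c_m\ne0$, $x$ does not divide $\chi$. ∎

Let $r_a$ and $l_a$ be right and left eigenvectors for $\lambda_a$, with $l_a^\top r_a=1$. Write $[A,B]=AB-BA$.

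For the rest of this section assume $m=N$. The matrices commuting with $W$ then form the $N$-dimensional algebra $\mathbb K[W]$. For any $S'\subseteq[N]^2$, define over $\mathbb K$
$$V(S')=L_{S'}\cap\mathbb K[W],\qquad \mathcal D(S')=L_{S'}^\perp\cap\mathbb K[W]^\perp ,$$
where orthogonality refers to the form $\operatorname{tr}(AB)$. The space $\mathcal D(S')$ records the linear dependencies among the equations $f(W)_{ij}=0$, $(i,j)\notin S'$.

**Lemma 2.** *With $z'=N^2-|S'|$, we have $\dim V(S')=N-z'+\dim\mathcal D(S')$.*

*Proof.* The space $\mathcal D(S')$ is the orthogonal complement of $L_{S'}+\mathbb K[W]$, whose dimension is $|S'|+N-\dim V(S')$. ∎

Over $\overline{\mathbb K}$, the matrices $r_al_b^\top$ with $a\ne b$ form a basis of $\mathbb K[W]^\perp$. For $f\in\mathbb K[x]$, define a linear operator on this space by
$$\Lambda_f(r_al_b^\top)=s_{ab}\,r_al_b^\top,\qquad s_{ab}=\frac{f(\lambda_a)-f(\lambda_b)}{\lambda_a-\lambda_b}.$$
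The next lemma shows that every solution acts on the dependencies. It is the main step of our argument.

**Lemma 3.** *If $X=f(W)\in V(S')$, then, over $\overline{\mathbb K}$, the operator $\Lambda_f$ maps $\mathcal D(S')$ into $\mathcal D(S)$.*

*Proof.* Let $e\in S$, let $E_e$ be the corresponding matrix unit, and put $\partial_e=\partial/\partial w_e$. Differentiating $[X,W]=0$ gives $[E_e,X]=[\partial_eX,W]$. Moreover $\partial_eX\in L_{S'}$.

Let $Y\in\mathcal D(S')$. In the eigenbasis $Y$ has zero diagonal, so $Y=[W,M]$ for some $M$, and then $\Lambda_fY=[X,M]$. Hence
$$\operatorname{tr}\big((\Lambda_fY)E_e\big)=\operatorname{tr}\big(M[E_e,X]\big)=\operatorname{tr}\big(M[\partial_eX,W]\big)=\operatorname{tr}(Y\,\partial_eX)=0 .$$
Thus $\Lambda_fY\in L_S^\perp$. It lies in $\mathbb K[W]^\perp$ by construction. ∎

## V. Algorithm and Main Results

### A. Identifiability of the Transition Matrix

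**Definition 1** ([1]). The matrix $P$ is *identifiable* under $\mu$ if $\mathrm{Sol}=\{P\}$.

In that case no other transition matrix in $L_S$ produces $Q$, under any lag distribution. Proposition 1 below gives a converse.

**Definition 2.** The pair $(P,\mu)$ is *resonant* if $G_\mu$ takes the same value at two distinct eigenvalues of $P$. The pattern $S$ is *exceptional* if $m\ge3$ and its packings have only two different sizes.

For a given $P$, the resonant distributions lie in finitely many hyperplanes, none of which contains the point mass at $1$.

**Theorem 1.** *The following hold for almost every $P$ and every $\mu$ such that $(P,\mu)$ is not resonant.*

*(a) Suppose $m=N$. Let $\delta=1$ if $S$ contains all $N$ loops, and $\delta=0$ otherwise. Then*
$$\dim\mathrm{Sol}=\max\{N-1-z,\ \delta\}.$$

*(b) Suppose $m<N$. Then*
$$\mathrm{Sol}=P+\{X\in L_S:\ XP^N=P^NX=0,\ XQ=QX\}.$$
*Every $A\in\mathrm{Sol}$ satisfies $A^N=P^N$. If $\nu=m$, then $\mathrm{Sol}=\{P\}$.*

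**Theorem 2.** *If $S$ is not exceptional, then for every $\mu$, almost every $P$ makes $(P,\mu)$ non-resonant.*

Both theorems are proved in the Appendix. Together they give the positive part of the conjecture.

**Corollary 1.** *Suppose that $S$ is not exceptional and $\nu=m$, and fix any $\mu$. If some loop is forbidden and $z\ge N-1$, then almost every $P$ is identifiable. Otherwise almost no $P$ is identifiable.*

*The equality $\nu=m$ holds whenever $m\ge N-1$ or $S$ is symmetric. The only exceptional symmetric pattern is the triangle without loops.*

*Proof.* For $m=N$, apply Theorem 1(a) and Theorem 2. If $m<N$, each of the $N$ disjoint permutations $i\mapsto i+k \pmod N$ uses a forbidden transition. Both conditions therefore hold automatically, and Theorem 1(b) applies.

If $m=N-1$, then $\nu<N$, so $\nu=m$.

Now let $S$ be symmetric. A set of edges with distinct tails and distinct heads is a disjoint union of cycles and paths. A path with $k$ edges can be replaced by $\lceil k/2\rceil$ disjoint two-cycles on its vertices. Hence $\nu=m$.

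If $S$ is also exceptional, its packing sizes are $2$ and the length $k\ge3$ of an odd cycle. Unless $N=k=3$, there are two disjoint two-cycles, which give the third size $4$. ∎

The next result shows that the ambiguity in Theorem 1(a) cannot be removed by a better estimator.

**Proposition 1.** *Suppose that $P$ has $N$ distinct nonzero eigenvalues and that $\mu$ is positive on $N$ consecutive integers. Then every $A\in\mathrm{Sol}$ close enough to $P$ is a transition matrix with $G_{\mu'}(A)=Q$ for some lag distribution $\mu'$.*

*Proof.* Let $\mathcal I$ be the set of these integers. For $A$ near $P$, the matrix $A$ is stochastic and has distinct nonzero eigenvalues. So the powers $A^l$, $l\in\mathcal I$, form a basis of the real matrices commuting with $A$. Write $Q-G_\mu(A)=\sum_{l\in\mathcal I}\gamma_lA^l$. Multiplying by $\mathbf 1$ gives $\sum_l\gamma_l=0$, and $\gamma\to0$ as $A\to P$. Take $\mu'=\mu+\gamma$. ∎

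Lemma 3 also gives information when $S$ is unknown.

**Theorem 3.** *Suppose that $m=N$, some loop is forbidden, and $z\ge N-1$. For almost every $P$ and every non-resonant $\mu$, each non-scalar matrix commuting with $Q$ has at least $|S|$ nonzero entries. Only finitely many such matrices have exactly $|S|$ nonzero entries and unit row sums, and $P$ is one of them.*

The proof is in the Appendix.

### B. Learning Algorithm

Our results supply the hypothesis needed by the estimator of [1].

**Algorithm 1** (commutation estimator [1]).

*Input:* $y_0,\dots,y_n$ and $S$.

1. Compute the empirical transition matrix $\widehat Q$.
2. Return a minimizer $\widehat P$ of $\|A\widehat Q-\widehat QA\|_F$ over $A\in L_S$ with $A\mathbf 1=\mathbf 1$.

**Corollary 2.** *In the identifiable case of Corollary 1, $\|\widehat P-P\|_F=O_{\mathbb P}(n^{-1/2})$ for every $\mu$ and almost every $P$.*

*Proof.* Let $\sigma$ be the minimum of $\|[X,Q]\|_F$ over $X\in L_S$ with $X\mathbf 1=0$ and $\|X\|_F=1$. Identifiability gives $\sigma>0$. With $\eta=\|\widehat Q-Q\|_{\rm op}$,
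$$(\sigma-2\eta)\|\widehat P-P\|_F\le\|[\widehat P-P,\widehat Q]\|_F\le2\|[P,\widehat Q]\|_F\le4\sqrt N\,\eta .$$
The matrix $Q$ is irreducible, so $\eta=O_{\mathbb P}(n^{-1/2})$ by the central limit theorem for finite Markov chains. ∎

## VI. Counterexamples

Neither hypothesis of Corollary 1 can be dropped. All patterns in this section satisfy the three conditions of the conjecture.

### A. Resonance

Let $S$ be the triangle without loops, and let $\mu$ be uniform on $\{1,2\}$. Since $\operatorname{tr}P=0$, the two eigenvalues other than $1$ sum to $-1$. So $G_\mu(x)=(x+x^2)/2$ takes the same value $c$ at both.

For almost every $P$ it follows that $Q=cI+(1-c)\mathbf 1\pi^\top$, where $\pi$ is the stationary distribution. The time reversal of $P$ has the same pattern, spectrum and stationary distribution, so it produces the same $Q$. It differs from $P$ almost everywhere.

### B. Transient Ambiguity

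Consider the five-state chains
$$P_\varepsilon=\begin{pmatrix}\frac13&\frac13&\frac13&0&0\\0&0&0&p+\varepsilon&1-p-\varepsilon\\0&0&0&q-\varepsilon&1-q+\varepsilon\\1&0&0&0&0\\1&0&0&0&0\end{pmatrix}.$$
The powers $P_\varepsilon^l$ with $l\ge2$ do not depend on $\varepsilon$. We now show that such an ambiguity occurs for almost every matrix with this pattern, and place it in a general family.

Take disjoint sets $B,U,U'$ with $|B|=k\ge1$ and $|U|,|U'|>k$. Let $H\subseteq U\times U'$ be a bipartite graph without isolated vertices, and put
$$S_{H,k}=(B\times B)\cup(B\times U)\cup H\cup(U'\times B).$$
Call $H$ *$k$-independent* if the entries in positions $H$ of a generic $U\times U'$ matrix of rank $k$ are algebraically independent. This is the independence notion of low-rank matrix completion [9], [10].

**Theorem 4.** *Let $S=S_{H,k}$. If $H$ is $k$-independent, then almost every $P$ is identifiable under every non-resonant $\mu$. Otherwise, almost every $P$ is identifiable under no $\mu$, and it lies on a segment of transition matrices that all produce the same $Q$ whenever $\mu(1)=0$.*

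*Proof.* The states of $U$ have only $k<|U|$ in-neighbors, so $m<N$.

The rows of $W^N$ indexed by $B$ have rank $k$, and so do the columns indexed by $B$. To see this, set $W_{BB}=I$ and all other entries to zero. By Lemma 4 in the Appendix, the same holds for almost every $P$.

Let $X\in L_S$ satisfy $XP^N=P^NX=0$. The rows $U'$ of $XP^N$ give $X_{U'B}=0$. The columns $U$ of $P^NX$ give $X_{BU}=0$. The rows $B$ of $XP^N$ then give $X_{BB}=0$. So $X$ is supported on $H$. The equations $XP^{N+1}=P^{N+1}X=0$ now give
$$X_{UU'}P_{U'B}=0,\qquad P_{BU}X_{UU'}=0.\tag{3}$$

Conversely, if $X$ is supported on $H$ and satisfies (3), then $XP=PX=X^2=0$ and $X\mathbf 1=XP\mathbf 1=0$. Hence $P+\varepsilon X\in\mathrm{Sol}$ for every $\mu$, and $(P+\varepsilon X)^l=P^l$ for $l\ge2$.

Finally, (3) says that $X$ is orthogonal to the image of the differential of $(M_1,M_2)\mapsto(M_1M_2)|_H$ at $(P_{BU}^\top,P_{U'B}^\top)$. This differential is generically surjective exactly when $H$ is $k$-independent. Lemma 4 and Theorem 1(b) complete the proof. ∎

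For $k=1$ the independent graphs are the forests [9]. The example above has $H=K_{2,2}$.

Five states is the minimum for an ambiguity of this kind. Indeed, $m<\nu<N\le4$ would force $m=2$. Then every edge lies on a cycle of length at most two, so $S$ is symmetric and $\nu=m$.

## VII. Conclusion

For patterns with a cycle cover and for symmetric patterns, identifiability under non-resonant lags is decided by counting zeros and checking the diagonal. For the other aperiodic patterns, only a nilpotent part of the transition matrix can be ambiguous. Several questions remain.

- When $m<\nu$, the criterion of Theorem 1(b) is linear-algebraic. By Theorem 4, a graph-theoretic criterion would have to describe independence in matrix completion at every rank.
- We have not classified the resonant lag distributions on exceptional patterns, and we have not treated periodic patterns.
- Our matrices are generic among those allowed by $S$. Reversibility, or further zeros beyond the known ones, leads to different genericity questions.
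- Finite-sample guarantees would require lower bounds on the constant $\sigma$ in the proof of Corollary 2.

## Appendix

We also write $W$ for a complex point of $L_S$. "Generic" means outside a proper algebraic subset.

### A. Generic Eigenvectors

**Lemma 4.** *Consider a property of $W$ that is invariant under $W\mapsto\rho DWD^{-1}$ for $\rho>0$ and positive diagonal $D$. If it holds for generic $W$, or for almost every $W$ positive on $S$, then it holds for almost every $P$.*

*Proof.* By the Perron–Frobenius theorem, $(P,\rho,D)\mapsto\rho DPD^{-1}$, with $D_{11}=1$, is a diffeomorphism onto the matrices in $L_S$ that are positive on $S$. The real points of a proper algebraic set have measure zero. Apply Fubini's theorem. ∎

We apply this to dimensions of solution spaces of linear systems whose coefficients are polynomials in $W$. At a generic point, such a dimension equals the dimension over $\mathbb K$.

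**Lemma 5.** *Let $r,\tilde r$ be right eigenvectors of a matrix $W\in L_S$ over any field. Suppose that they have no zero entries and that their eigenvalues $\lambda,\tilde\lambda$ are nonzero. If $\tilde r(j)/r(j)$ is constant over the out-neighbors $j$ of each state, then $\lambda=\tilde\lambda$.*

*Proof.* Put $\rho=\tilde r/r$, entrywise. For $(i,j)\in S$,
$$\tilde\lambda\tilde r(i)=(W\tilde r)(i)=\rho(j)(Wr)(i)=\rho(j)\lambda r(i).$$
So $\rho(j)=(\tilde\lambda/\lambda)\rho(i)$. Going around a cycle of length $k$ gives $(\tilde\lambda/\lambda)^k=1$. The cycle lengths have greatest common divisor one. ∎

**Lemma 6.**

*(i) The polynomial $\chi$ is irreducible in $\mathbb C[x,w]$.*

*(ii) For generic $W$, the left and right eigenvectors of nonzero eigenvalues have no zero entries.*

*(iii) Let $\mathcal B\subset L_S$ consist of the matrices with a nonzero eigenvalue that has geometric multiplicity one, algebraic multiplicity at least two, and a left or right eigenvector with a zero entry. Then $\dim\mathcal B\le|S|-2$.*

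*Proof.* We treat right eigenvectors. Left eigenvectors follow by reversing the edges.

For nonempty $T\subseteq[N]$, let $\Gamma_T$ be the set of triples $(W,\lambda,r)$ with $\lambda\ne0$ and $Wr=\lambda r$, where $r$ has support exactly $T$ and is taken up to scale. Scaling and diagonal conjugation reduce to $\lambda=1$ and $r=\mathbf 1_T$. Thus
$$\Gamma_T\cong(\mathbb C^*)^{|T|}\times\mathbb A_T,\qquad \mathbb A_T=\{W\in L_S:W\mathbf 1_T=\mathbf 1_T\}.$$
Let $\beta(T)$ count the states outside $T$ that have an edge into $T$. The equations defining $\mathbb A_T$ concern different rows. So $\Gamma_T$ is either empty or irreducible of dimension $|S|-\beta(T)$.

Strong connectivity gives $\beta(T)\ge1$ for $T\ne[N]$, which proves (ii).

Every component of $\{\chi=0\}$ has dimension $|S|$ and meets $\{x\ne0\}$. It must therefore be the closure of the image of $\Gamma_{[N]}$. Since $\chi$ has no repeated factor, (i) follows.

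For (iii), it remains to treat sets $T$ with $\beta(T)=1$ and $\mathbb A_T\neq\emptyset$. Call $W\in\mathbb A_T$ *bad* if its eigenvalue $1$ has geometric multiplicity one and algebraic multiplicity at least two. It suffices to show that the bad set is not Zariski dense in $\mathbb A_T$.

Suppose it is. Being constructible, it then contains a dense open subset of the real points of $\mathbb A_T$. Consider the open region of real points where $W_{TT}$ is positive on $S\cap T^2$ and the columns outside $T$ are small. In this region $W_{TT}$ is stochastic.

*Case 1: $W_{TT}$ has one closed communicating class.* When the columns outside $T$ vanish, $1$ is a simple eigenvalue of $W$. It remains simple nearby, a contradiction.

*Case 2: $W_{TT}$ has at least two closed classes.* Let $\pi_1,\pi_2$ be the stationary distributions of two of them. Let $i_0$ be the state outside $T$ with an edge into $T$.

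At a bad point, $(I-W)v=\mathbf 1_T$ has a solution $v$. The rows outside $T$ give $v_{T^c}=c\,(I-W_{T^cT^c})^{-1}e_{i_0}$ for some scalar $c$. The rows in $T$ then give
$$(I-W_{TT})v_T-c\,u=\mathbf 1,\qquad u=W_{TT^c}(I-W_{T^cT^c})^{-1}e_{i_0}.$$
Multiplying by $\pi_1^\top$ and by $\pi_2^\top$ shows that $\pi_1^\top u=\pi_2^\top u\ne0$.

Now multiply the entries leading from the first class to $T^c$ by $1+\varepsilon$. This stays in $\mathbb A_T$, multiplies $\pi_1^\top u$ by $1+\varepsilon$, and leaves $\pi_2^\top u$ unchanged. So the bad set has no interior in the region, again a contradiction. ∎

### B. The Galois Group

We use four standard facts.

- **(F1)** A permutation of the roots of $\chi$ obtained by analytic continuation in $w$ belongs to its Galois group over $\mathbb K$ [7].
- **(F2)** The monodromy group of a rational function $\varphi$ is transitive. It is primitive unless $\varphi=\psi\circ h$ for rational $\psi,h$ of degree at least two. This is Ritt's criterion [11], which follows for rational functions from Lüroth's theorem.
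- **(F3)** A rational function of degree at least two has at least two critical values on the Riemann sphere. If it has exactly two, each has a single preimage. This follows from the Riemann–Hurwitz formula.
- **(F4)** A primitive permutation group containing a transposition is the symmetric group (Jordan).

Let $g$ be the length of a shortest cycle, and fix an edge $e$ on such a cycle. By aperiodicity there are cycles of different lengths, so $g<m$. Write $w'$ for the variables other than $w_e$, and
$$\chi=\chi_0-w_e\chi_1,\qquad \varphi(x)=\chi_0(x)/\chi_1(x).$$
The degrees of $\chi_0$ and $\chi_1$ in $x$ are $m$ and $m-g$. For generic $w'$ they are coprime, by Lemma 6(i). The nonzero roots of $\chi_1$ are simple, by the argument of Lemma 1. Thus $\varphi$ has degree $m$, its pole at infinity has order $g$, and its finite nonzero poles are simple.

**Lemma 7.** *There is a choice of $w'$ with these properties such that, for every $w_e\in\mathbb C$, the polynomial $\chi$ has at most one multiple nonzero root, and such a root is double.*

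*Proof.* By Lemma 6(iii), the line obtained by fixing a generic $w'$ misses $\mathcal B$. Choose a small ball of generic $w'$ on which the finite nonzero critical points of $\varphi$ are holomorphic and have constant multiplicities. Shrink it so that any two of their critical values agree either everywhere or nowhere. Multiple nonzero roots of $\chi$ are exactly these critical points, with $w_e$ equal to the critical value.

Let $x_0(w')$ be one of them. Setting $w_e=\varphi(x_0)$ defines a smooth hypersurface $\Sigma\subset L_S$, a graph over the ball, along which $x_0$ is a multiple eigenvalue. Put
$$\Delta(x,W)=\det(xI-W),\qquad J(x)=\operatorname{adj}(xI-W).$$
By coprimality $\chi_1(x_0)\ne0$, so $\partial\Delta/\partial w_e\neq0$ and hence $J(x_0)\ne0$. Thus $x_0$ has geometric multiplicity one, and $J(x_0)=rl^\top$ for right and left eigenvectors $r,l$. These have no zero entries, because $\Sigma$ misses $\mathcal B$.

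Differentiate $\Delta(x_0,W)=0$ along $\Sigma$. Since $\partial_x\Delta=0$ there, we get $l^\top\dot Wr=0$ for every tangent vector $\dot W$. So the nonzero vector
$$\big(l(i)r(j)\big)_{(i,j)\in S}\tag{4}$$
spans the annihilator of the tangent hyperplane.

Suppose that a second critical point $\tilde x_0\ne x_0$ has the same critical value. It defines the same $\Sigma$, so its eigenvectors satisfy $\tilde l(i)\tilde r(j)=c\,l(i)r(j)$ on $S$, for some $c$. Lemma 5 gives $\tilde x_0=x_0$, a contradiction.

Suppose next that $x_0$ has multiplicity at least three. Differentiating $\partial_x\Delta(x_0,W)=0$ along $\Sigma$ gives $\operatorname{tr}(J'(x_0)\dot W)=0$. Comparing with (4), there is a $c$ with
$$J'(x_0)_{ji}=c\,r(j)l(i)\qquad\text{for }(i,j)\in S.\tag{5}$$
Differentiating $(xI-W)J(x)=\Delta I$ in $x$ gives $(x_0I-W)J'(x_0)=-rl^\top$. Hence there is a vector $v$ with $Wv=x_0v+r$. The columns of $J'(x_0)-vl^\top$ lie in the kernel of $x_0I-W$, so $J'(x_0)=vl^\top+ru^\top$ for some $u$.

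By (5), the ratio $\rho=v/r$ satisfies $\rho(j)=c-u(i)/l(i)$ for $(i,j)\in S$. It is therefore constant over the out-neighbors of each $i$. Row $i$ of $Wv=x_0v+r$ then gives $\rho(j)=\rho(i)+1/x_0$ on every edge. This is impossible around a cycle. ∎

**Theorem 5.** *The Galois group of $\chi$ over $\mathbb K$ is the symmetric group on $\lambda_1,\dots,\lambda_m$.*

*Proof.* Fix $w'$ as in Lemma 7. Consider any decomposition $\varphi=\psi\circ h$ with $\deg\psi\ge2$.

We claim that $\psi$ has a critical value $y\notin\{\varphi(0),\infty\}$. Otherwise (F3) gives $\varphi(0)\ne\infty$ and shows that $\psi$ has a single pole, of order $\deg\psi$. Every pole of $\varphi$ is then multiple. Finite nonzero poles are simple and $0$ is not a pole, so infinity is the only pole. This gives $g=m$, a contradiction.

The fiber $\varphi^{-1}(y)$ consists of finite nonzero points. By Lemma 7 it has at least $m-1$ points. It also has at most $(\deg\psi-1)\deg h=m-\deg h$ points. Hence $\deg h=1$, and the monodromy group of $\varphi$ is primitive by (F2).

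Taking $\psi=\varphi$ in the same argument gives a fiber with exactly $m-1$ points. The monodromy around it is a transposition. Now apply (F4) and (F1). ∎

### C. Proof of Theorem 1

Almost every $P$ has $m$ distinct nonzero eigenvalues. Assume that $(P,\mu)$ is not resonant. Then the generalized eigenspaces of $Q$ are the $m$ corresponding eigenlines of $P$ and, if $m<N$, the space $\ker P^N$. A matrix commuting with $Q$ preserves each of them. Consequently:

- it has $\mathbf 1$ as an eigenvector, so $\mathrm{Sol}$ is an affine hyperplane in $\{X\in L_S:XQ=QX\}$;
- it commutes with $P^N$;
- if $m=N$, commuting with $Q$ is equivalent to commuting with $P$.

**Case 1: $m=N$.**

**Lemma 8.** *If $\mathcal D(S)\ne0$, then $V(S)\subseteq\operatorname{span}(I,W)$.*

*Proof.* Let $X=f(W)\in V(S)$, and consider the points $p_a=(\lambda_a,f(\lambda_a))$. The number $s_{ab}$ is the slope of the line through $p_a$ and $p_b$. By Theorem 5, every permutation of these points is induced by a field automorphism. If the points are collinear, then $X\in\operatorname{span}(I,W)$. Assume that they are not. By symmetry, no three of them are collinear.

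We claim that distinct unordered pairs have distinct slopes. For overlapping pairs this has just been shown. If $s_{ab}=s_{cd}$ for disjoint pairs, symmetry also gives $s_{ac}=s_{bd}$ and $s_{ad}=s_{bc}$. The four points then form a nondegenerate parallelogram with parallel diagonals, which is impossible in characteristic zero.

By Lemma 3, $\Lambda_f$ preserves the nonzero space $\mathcal D(S)\otimes\overline{\mathbb K}$, so it has an eigenvector $Y$ there. Since the slopes are distinct,
$$Y=\alpha\,r_al_b^\top+\alpha'\,r_bl_a^\top$$
for some $a\ne b$ and $(\alpha,\alpha')\ne0$. The condition $Y\in L_S^\perp$ reads
$$\alpha\,r_a(j)l_b(i)+\alpha'\,r_b(j)l_a(i)=0\qquad\text{for }(i,j)\in S.$$
By Lemma 6(ii) the eigenvectors have no zero entries. So both coefficients are nonzero, and $r_b(j)/r_a(j)$ is constant over the out-neighbors of each $i$. Lemma 5 gives $\lambda_a=\lambda_b$, a contradiction. ∎

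The space $L_S\cap\operatorname{span}(I,W)$ has dimension $1+\delta$. Together with Lemma 2, this gives
$$\dim V(S)\ge\max\{N-z,\ 1+\delta\}.$$
If $\mathcal D(S)=0$, the dimension is $N-z$. Otherwise it is $1+\delta$, by Lemma 8. So equality always holds. Lemma 4 transfers this to almost every $P$, and passing to the affine hyperplane proves (a).

**Case 2: $m<N$.**

**Lemma 9.** *There are sets $R,C\subseteq[N]$ with $1\le|R|=|C|\le m-1$ such that $R$ contains all in-neighbors of $C$ and $\det W_{RC}\ne0$.*

*Proof.* Give weight $1$ to the pairs in $S$ and weight $0$ to the diagonal pairs outside $S$. The largest weight of a perfect matching of rows to columns using these pairs is $m$. By integral duality for the assignment problem [12], there are integers $u_i,v_i$ with
$$u_i-v_j\ge1\ \text{ for }(i,j)\in S,\qquad u_i\ge v_i,\qquad \sum_i(u_i-v_i)=m .$$
For an integer $h$, let $n_h=\#\{i:u_i=h\}$ and $k_h=\#\{i:v_i<h\le u_i\}$. Then $\sum_hn_h=N>m=\sum_hk_h$. Take the largest $h$ with $n_h>k_h$, and put
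$$C_0=\{j:v_j\ge h\},\qquad R_0=\{i:u_i>h\}.$$
All in-neighbors of $C_0$ lie in $R_0$, and $|C_0|=|R_0|+n_h-k_h>|R_0|$.

Let $h_0=\min_iu_i$, so that $h_0\le h$. An out-neighbor $j$ of a minimizing state has $v_j<h_0\le u_j$, so $k_{h_0}\ge1$. Therefore
$$|R_0|=\sum_{h'>h}n_{h'}\le\sum_{h'>h}k_{h'}\le m-1 .$$

Choose a minimal $C_1\subseteq C_0$ whose set $R$ of in-neighbors is smaller than $C_1$. Every state has an in-neighbor, so $|C_1|\ge2$. Remove one element of $C_1$ to obtain $C$. By minimality and Hall's theorem, $C$ can be matched into $R$. Since $|R|\le|C|$, this matching is perfect, and so $\det W_{RC}\ne0$. Finally, $R\subseteq R_0$. ∎

The powers $\lambda_a^N$ are distinct. Otherwise Theorem 5 would make them all equal. This is impossible, because at a positive $W$ the Perron root strictly exceeds the other eigenvalues in modulus.

Let $X\in L_S$ have entries in $\mathbb K$ and commute with $W^N$. Each $\lambda_a^N$ is a simple eigenvalue of $W^N$, so there are scalars $t_a$ with
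$$(X-t_aW)r_a=0,\qquad l_a^\top(X-t_aW)=0 .$$
The Galois group permutes the $t_a$ as it permutes the $\lambda_a$. They are therefore all equal or all distinct.

Take $R,C$ from Lemma 9. The columns $C$ of $X-t_aW$ vanish outside the rows $R$, and $l_a$ has no zero entries. Hence each $t_a$ is a root of $\det(X-tW)_{RC}$. This polynomial in $t$ has degree exactly $|R|<m$, so the $t_a$ cannot all be distinct. They share a common value $t$, which lies in $\mathbb K$ because it is fixed by the Galois group.

The $r_a$ span the column space of $W^N$, and the $l_a^\top$ span its row space. We have thus shown that
$$\{X\in L_S:XW^N=W^NX\}=\operatorname{span}(W)\oplus\{X\in L_S:XW^N=W^NX=0\}.$$
By Lemma 4, the same identity holds at almost every $P$.

Every $A\in\mathrm{Sol}$ commutes with $P^N$, so $A=tP+X$ with $XP^N=P^NX=0$. Since $X\mathbf 1=XP^N\mathbf 1=0$, we have $t=1$. This proves the formula for $\mathrm{Sol}$, the reverse inclusion being immediate.

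Such an $A$ agrees with $P$ on the range of $P^N$, where it has $m$ nonzero eigenvalues, and it preserves $\ker P^N$. By (2), no matrix in $L_S$ has more than $m$ nonzero eigenvalues. So $A$ is nilpotent on $\ker P^N$, and $A^N=P^N$.

If $\nu=m$, then $A$ and $P$ have rank at most $m$. Both must then vanish on $\ker P^N$, so $A=P$. This proves (b). ∎

### D. Proof of Theorem 2

Suppose first that the packings have at least three sizes. We show that three of the coefficients $c_k$ are algebraically independent.

For $\omega\in\mathbb R^S$, let $h_k(\omega)$ be the largest $\omega$-weight of a packing of size $k$. If the coordinates of $\omega$ are rationally independent, the maximizer $\Pi_k$ is unique and gives the leading monomial of $c_k$. Polynomials whose leading monomials have linearly independent exponent vectors are algebraically independent. It therefore suffices to find such an $\omega$ for which the indicator vectors of the $\Pi_k$ span at least three dimensions.

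Suppose there is none. A two-dimensional subspace projects injectively onto some two coordinates. So it contains at most three nonzero $0/1$ vectors, and if it contains three, one is the sum of the other two. Hence there are exactly three sizes $k<k'<k+k'$, and
$$h_{k+k'}(\omega)=h_k(\omega)+h_{k'}(\omega).$$
This holds on a dense set of $\omega$, and so for all $\omega$ by continuity. We use two choices.

- Let $\omega$ be the indicator of the edges leaving one state. The left side is at most one, so no state is covered both by a packing of size $k$ and by one of size $k'$.
- Let $\omega$ be the indicator of one edge. Every edge lies on a cycle, so the identity shows that every edge belongs to a packing of size $k$ or $k'$.

The states thus split into two nonempty sets with no edge between them. This contradicts strong connectivity.

It follows that $\mathbb C(\lambda_1,\dots,\lambda_m)$ has transcendence degree at least three. By Theorem 5, any three of the $\lambda_a$ are algebraically independent.

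The remaining non-exceptional case is $m=2$. There $c_1$ and $c_2$ are nonzero, and their leading exponents are distinct nonzero $0/1$ vectors. So $\lambda_1$ and $\lambda_2$ are algebraically independent.

Now fix $\mu$ and a positive matrix $W_0\in L_S$ with $m$ distinct nonzero eigenvalues. On a small complex ball around $W_0$ these eigenvalues are holomorphic. Let $\lambda_1$ be the branch of the Perron root, and put $\theta_a=\lambda_a/\lambda_1$, so that $|\theta_a|<1$ for $a\ge2$. At positive points, the $\theta_a$ are the nonzero eigenvalues of the associated stochastic matrix.

By algebraic independence, each $\theta_a$ with $a\ge2$ is nonconstant. For distinct $a,b\ge2$, the Jacobian criterion shows that the image of $(\theta_a,\theta_b)$ has interior in $\mathbb C^2$. Since $G_\mu$ is holomorphic and nonconstant on the open unit disc, none of the functions
$$G_\mu(\theta_a)-G_\mu(\theta_b),\qquad G_\mu(\theta_a)-G_\mu(0)$$
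vanishes identically. Their real zero sets therefore have measure zero. The eigenvalue $1$ causes no resonance, because $|G_\mu(\theta)|<1=G_\mu(1)$ for $|\theta|<1$.

Countably many such balls cover almost all positive matrices in $L_S$. Lemma 4 completes the proof. ∎

### E. Proof of Theorem 3

By Case 1 of the proof of Theorem 1, $\dim V(S)=1$. Let $S'$ be any pattern such that $V(S')$ contains a non-scalar matrix $f(W)$. The values $f(\lambda_a)$ are not all equal, so by Theorem 5 they are distinct. All slopes $s_{ab}$ are then nonzero, and $\Lambda_f$ is injective.

Lemma 3 gives $\dim\mathcal D(S')\le\dim\mathcal D(S)$. By Lemma 2, this is
$$z'+\dim V(S')\le z+1 .$$
Hence $|S'|\ge|S|$, and equality forces $\dim V(S')=1$.

There are finitely many patterns $S'$. Whether $V(S')$ contains a non-scalar matrix is determined by $S'$ and $\dim V(S')$. So Lemma 4 transfers these conclusions to almost every $P$, for all $S'$ at once. Without resonance, the same matrices commute with $P$ and with $Q$. Finally, a one-dimensional space contains at most one matrix with unit row sums. ∎
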